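# The Expressivity of Fixed-Precision Transformers under Softmax Overflow

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper argues that fixed-precision Transformer decoders without positional encoding recognize only finite and co-finite languages, because the softmax denominator overflows. We determine how far this argument reaches for fixed-size decoders with a start token, arbitrary position-wise maps, and IEEE arithmetic. The answer depends on the height of the trees along which attention is summed.

Each format has an exponent $\kappa$, equal to 3 for fp16 and 11 for fp32. Suppose the first $n$ terms of every sum are combined in height $o(n^{1/\kappa})$. Then, for every finite-valued absolute or rotary encoding and every decoding budget, each recognized language with a neutral letter is $\mathcal R$-trivial. We also determine the regular languages exactly. The exponent is optimal: under one family of trees of height $O(n^{1/\kappa})$, every language is recognized, given a suitable absolute encoding and unlimited decoding.

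Under pairwise summation with constantly many decoding steps, algebraic rotary encodings add no regular language. With unlimited decoding, in contrast, a one-layer decoder in bf16, fp32 or fp64 recognizes any recursively enumerable set of input lengths without positional encoding.

## 1. Introduction

*The Expressivity of Fixed-Precision Transformers without Positional Encoding* (Anonymous; "the source paper") proposes a simple limit on Transformers. On a long input the softmax denominator reaches $+\inf$, all attention weights vanish, and the decoder becomes a finite lookup table, however long it decodes. That paper leaves two upper bounds open: one with absolute positional encoding (APE), and one with no encoding (NoPE) when infinite scores are allowed.

The argument needs two hypotheses that it does not state. First, a finite score can have an exponential that rounds to zero, so a head can ignore most positions. Second, a long sum need not overflow: adding ones from left to right stalls at a finite value.

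We keep the overflow mechanism and find out what it implies when underflow is allowed and the summation order is explicit (Table 1).

Table 1. Results of this paper. Here $h(n)$ is the summation height on the first $n$ positions. "Any" encoding means any finite-valued absolute or rotary one.

| Summation | Encoding | Steps | Among | Languages recognized |
| --- | --- | --- | --- | --- |
| $h=o(n^{1/\kappa})$ | any | any | neutral-letter | exactly $\mathcal R$-trivial (§ 5.1–5.2) |
| $h=o(n^{1/\kappa})$ | any | any | regular | exactly flat (§ 5.1–5.2) |
| one family, $h=O(n^{1/\kappa})$ | any | unlimited | all | all (§ 5.3) |
| any trees | any | $O(\log n)$ | all | within $\mathsf{AC}^0$ (§ 5.4) |
| pairwise | NoPE, algebraic rotary | constant | regular | exactly $\mathcal R$-trivial (§ 6.1) |
| pairwise, not fp16 | NoPE | unlimited | sets of lengths | exactly r.e. (§ 6.2) |

For pairwise summation in fp32, the results have the following consequences.

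- No such encoding and no amount of decoding lets a decoder tell, at all lengths, whether a word over $\{a,b\}$ ends in $a$.
- Without encoding, constantly many steps cannot tell whether the length is even.
- Without encoding, unlimited steps can tell whether the length is prime, while giving every input letter attention weight zero.

## 2. Related Work

### 2.1. Fixed Precision and Expressivity

**Formal languages** Merrill & Sabharwal (2023) observed that fixed precision bounds the number of positions a head can attend to. When attention sums are rounded only once, NoPE Transformers recognize exactly the $\mathcal R$-trivial languages (J. Li & Cotterell, 2025). Periodic rotary encodings add modular predicates (Jerad et al., 2026). Left-to-right rounding gives the star-free languages (Nowak et al., 2026).

The closest work is X. Li et al. (2026). They show that algebraic rotary encodings add no regular language under either of these two rules. Their Open Problem 2 asks about pairwise summation, and Theorem 6.2 answers it for IEEE formats. Our saturated keys extend their capped counts to trees, where the number of attended positions is unbounded and their arrangement matters. Our threshold theorem also covers arbitrary finite-valued encodings, unlimited decoding, and neutral-letter languages not assumed to be regular. Its neutral-letter statement is a Crane Beach property in the sense of Barrington et al. (2005).

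**Circuit complexity** Z. Li et al. (2024) prove an $\mathsf{AC}^0$ bound for left-to-right sums that saturate at the largest float, and leave tree summation open. Theorem 5.5 treats every tree, for IEEE overflow and fixed width.

### 2.2. Decoding and Rounding as Resources

**Decoding** Q. Li & Wang (2025) simulate queue machines at constant bit size, using a window and a relative encoding adapted to the space bound. Jiang et al. (2025) obtain Turing completeness on unary inputs from softmax attention that can count without bound. Theorem 6.3 borrows the view of the transcript as a queue, but rounds every operation and uses no encoding.

**Rounding** Park et al. (2026) use non-associativity to recover token order. The device of inserting two large cancelling summands to probe a summation tree appears in Xie et al. (2025).

## 3. Preliminaries

### 3.1. $\mathcal R$-trivial Languages, Flat Languages, Neutral Letters

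For $L\subseteq\Sigma^*$, write $x\sim y$ if $xv\in L\Leftrightarrow yv\in L$ for all $v$. A *component* of an automaton is a strongly connected component.

**Definition 3.1.** A regular language is *$\mathcal R$-trivial* if every component of its minimal deterministic automaton is a single state (Brzozowski & Fich, 1980). It is *flat* if every state has at most one successor state in its own component.

**Definition 3.2.** A letter is *neutral* for $L$ if inserting or deleting it never changes membership.

**Example 3.3.** Finite, co-finite and letter-set languages are $\mathcal R$-trivial. The cyclic language $(abc)^*$ is flat but not $\mathcal R$-trivial. Neither $\{a,b\}^*a$ nor PARITY is flat.

### 3.2. Floating-Point Numbers and Summation Trees

A format has $p$ significant bits, a least positive number $\omega$, and a range parameter $R$. Its finite numbers are the $\pm j2^e\omega$ of magnitude below $2^R\omega$, with integers $0\le j<2^p$ and $e\ge0$. Put
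$$\kappa=\lfloor (R-1)/p\rfloor,\qquad \tau_k=2^{pk}\omega .$$
Thus $\tau_\kappa$ is a finite float and $\tau_{\kappa+1}$ is out of range. We fix one of four formats.

| | fp16 | bf16 | fp32 | fp64 |
| --- | --- | --- | --- | --- |
| $p$ | 11 | 8 | 24 | 53 |
| $\omega$ | $2^{-24}$ | $2^{-133}$ | $2^{-149}$ | $2^{-1074}$ |
| $R$ | 40 | 261 | 277 | 2098 |
| $\kappa$ | 3 | 32 | 11 | 39 |

All operations, including $\exp$, round to nearest with ties to even and overflow to $\pm\inf$. We identify $+0$ and $-0$. Rounded addition $\oplus$ is commutative and monotone, and $0$ is neutral for it.

With $G=1024$, $\exp(-G)$ rounds to $0$. Some representable score has an exponential that rounds to $\omega$: take an integer between $\ln(\omega/2)$ and $\ln(3\omega/2)$.

**Definition 3.4.** A *summation tree* is a binary tree with leaves numbered $1,\dots,N$ in any arrangement. Each internal node applies $\oplus$ to its two children. Its *restriction* to a set of leaves deletes the other leaves and contracts nodes with one child. Evaluating the restriction amounts to setting the other terms to zero.

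The *pairwise* tree splits $m\ge2$ consecutive terms into the first $\lceil m/2\rceil$ and the last $\lfloor m/2\rfloor$, recursively. Its *left spine* consists of the nodes containing leaf $1$, and its *right spine* of those containing leaf $N$.

**Lemma 3.5.** *Let all terms be nonnegative, and let $\tau\ge\omega$ be a power of two.*

(a) *If $j\le 2^p$ disjoint subtrees each have value at least $\tau$, then the root has value at least $j\tau$.*

(b) *Distinguish $r\ge1$ leaves. Suppose that every leaf, and every subtree without a distinguished leaf, has value at most $\tau$. Then the root has value at most $2^{p+r-1}\tau$, provided this number is in range.*

*Proof.* Both parts are inductions on the tree, using monotonicity. For (a), each $j\tau$ with $j\le2^p$ either is a float or rounds to $\inf$.

For (b), if one child contains all the distinguished leaves, use $2^{p+r-1}\tau\oplus\tau=2^{p+r-1}\tau$. Otherwise each child has value at most $2^{p+r-2}\tau$. $\square$

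## 4. Transformer Decoder

### 4.1. The Model

The vocabulary, width, layers and heads are fixed and finite.

**Positional encoding** An encoding is a sequence $\lambda_1,\lambda_2,\dots$ over a finite set of labels. NoPE is the constant sequence. Embeddings, queries, keys, values, feed-forward maps and the output map are arbitrary functions of the data at one position, including its label. This covers APE, and rotary encodings computed from rounded rotation matrices. Nowak et al. (2026) and X. Li et al. (2026) also allow arbitrary position-wise maps.

**Attention** At position $N$, a head computes floating-point scores $s_j=\langle q_N,k_j\rangle$ for $j\le N$. It then computes, rounding every operation,
$$e_j=\exp\big(s_j-\max_i s_i\big),\qquad Z=T(e_1,\dots,e_N),\qquad \text{output}=T\big((e_j/Z)\,v_j\big)_{j\le N}.$$
The last sum is taken in each coordinate. The summation tree $T$ may depend on the head and on $N$, but not on the tokens. We call $e_j$ the *term* of position $j$.

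### 4.2. Recognition and Height

**Definition 4.1.** Let $t:\mathbb N\to\mathbb N\cup\{\infty\}$ be a decoding budget. A decoder accepts $w$ if, started on $\langle\mathrm{bos}\rangle w\langle\mathrm{sep}\rangle$, it generates an accept token within $t(|w|)$ steps.

**Definition 4.2.** The *height* $h(n)$ of a decoder is the largest height of any of its trees after restriction to the leaves numbered at most $n$.

The function $h$ is nondecreasing. Left-to-right summation has $h(n)=n-1$. Pairwise summation has $h(n)=O(\log n)$, since the first $n$ leaves lie in a left-spine node with fewer than $2n$ leaves.

### 4.3. Standing Constraints

Values are finite, and so is the largest score in each softmax. Consequently **a head with $Z=\inf$ outputs zero**.

The upper bounds allow other scores to be $-\inf$, so they do not need the source paper's infinity-freeness assumption. All scores in our constructions are finite. Any finite table of scores can be realized exactly with one-hot keys.

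Unlike the source paper, we prepend $\langle\mathrm{bos}\rangle$. Only the constructions use it.

## 5. Main Result 1: A Sharp Threshold for the Summation Height

**Theorem 5.1.** *Fix a format and an alphabet.*

1. **(upper bound)** *Let $h(n)=o(n^{1/\kappa})$. For every encoding and every budget, each recognized regular language is flat. Each recognized language with a neutral letter is regular and $\mathcal R$-trivial.*
2. **(lower bound)** *For every choice of trees, each flat language is recognized in one step with a periodic APE. Each $\mathcal R$-trivial language is recognized in one step with NoPE.*
3. **(sharpness)** *There is a computable family of trees with $h(n)=O(n^{1/\kappa})$ under which every language is recognized with one layer, one head, unlimited decoding, and an APE that depends on the language.*

The three parts are proved in § 5.1, § 5.2 and § 5.3.

### 5.1. Proof of the Upper Bound

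**Lemma 5.2** (Overflow). *Put $S(n)=2^p\big(2^{p+1}(h(n)+1)\big)^\kappa$. If more than $S(n)$ of the first $n$ terms of a softmax are positive, then $Z=\inf$.*

*Proof.* By monotonicity we may restrict the tree to its first $n$ leaves. Put $h=h(n)$ and $f_k=2^p(2^{p+1}(h+1))^k$. We show that a tree of height at most $h$ and value below $\tau_{k+1}$ has at most $f_k$ positive leaves. The case $k=\kappa$ gives the lemma.

For $k=0$, apply Lemma 3.5(a) with $\tau=\omega$.

For $k\ge1$, call a node *heavy* if its value is at least $\tau_k$. The parent of a heavy node is heavy. If the root is not heavy, the induction hypothesis applies. Otherwise Lemma 3.5(a) shows that there are fewer than $2^p$ minimal heavy nodes, and hence at most $2^p(h+1)$ heavy nodes.

Every positive leaf is heavy or lies in a non-heavy child of a heavy node. Each heavy node therefore accounts for at most $2f_{k-1}$ positive leaves. The total is at most $f_k$. $\square$

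Fix a token string $x$ and a head. A key is *saturated by $x$* if, for some $n\le|x|$, it occurs at more than $S(n)$ of the first $n$ positions. Equal keys receive equal terms, so Lemma 5.2 gives:

> $(*)$ At any position after $x$, if a key saturated by $x$ receives a positive term, the head outputs zero.

Position $j$ is *hidden* if, in every head of every layer, its key is saturated by the first $j-1$ tokens. Otherwise it is *exposed*. By causality, this depends only on the first $j$ tokens.

**Lemma 5.3.** *Every string has at most $C(S(n)+1)$ exposed positions among its first $n$, where $C$ is the number of pairs of a head and a possible key.*

*Proof.* Fix such a pair. Let $j\le n$ be the last position at which this key occurs while still unsaturated. It has occurred at most $S(j-1)\le S(n)$ times before $j$. $\square$

**Lemma 5.4.** *Let $a,b$ be tokens. If $xa$ and $xb$ both end in a hidden position, then the decoder gives the same output on $xay$ and $xby$ for every nonempty $y$.*

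*Proof.* Let $j=|x|+1$. We show by induction on layers that the two runs agree at all positions other than $j$. This is clear for the embeddings and for positions before $j$.

Consider a head at a position after $j$. Its query is the same in both runs. Both keys at $j$ already occur in $x$, so the set of keys present is also the same. Each key therefore receives the same term in both runs.

If either key at $j$ receives a positive term, both outputs are zero by $(*)$. Otherwise position $j$ contributes zero to both sums in both runs, and all other summands agree. $\square$

The two inputs in Lemma 5.4 have equal length and hence equal budgets. So for $x\in\Sigma^*$ and $a,b\in\Sigma$:

> $(**)$ If $xa\not\sim xb$, then $\langle\mathrm{bos}\rangle xa$ or $\langle\mathrm{bos}\rangle xb$ ends in an exposed position.

Now let $h(n)=o(n^{1/\kappa})$, so that $S(n)=o(n)$.

**Regular languages.** Suppose the letters $a,b$ send a state $q$ to two different states of its own component. Start with a word reaching $q$. By $(**)$, append one of $a,b$ so that its position is exposed. Then return to $q$ by a word of bounded length, and repeat. This exposes $\Omega(n)$ of the first $n$ positions, contradicting Lemma 5.3. So the language is flat.

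**Languages with a neutral letter $c$.** Say that a letter of a word *moves* if reading it changes the $\sim$-class. Suppose some word has $r$ moves. Deleting its other letters gives a word $a_1\cdots a_r$ in which every letter moves.

We build a word $x$ of length $r$, keeping $x\sim a_1\cdots a_i$ for some $i\le|x|$. While $|x|<r$ we have $xc\not\sim xa_{i+1}$. By $(**)$, we can append one of these two letters at an exposed position.

All $r$ letters of $x$ are then exposed, so $r\le C(S(r+1)+1)$. Hence $r$ is bounded. Every $\sim$-class has a representative of bounded length, so the language is regular. A component with two states would allow unboundedly many moves, so the language is $\mathcal R$-trivial. $\square$

### 5.2. Proof of the Lower Bound

For sums rounded once, this direction is essentially due to J. Li & Cotterell (2025) and Jerad et al. (2026). The following construction works for every tree.

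**A counting head.** Suppose some positions other than the first are flagged. Give them and $\langle\mathrm{bos}\rangle$ score $0$, and all others score $-G$. Give $\langle\mathrm{bos}\rangle$ value $1$, and all others value $0$.

With zero, one, or at least two flags so far, we have $Z=1$, $Z=2$, or $Z\ge3$. The output is $1$, $1/2$, or less than $1/2$. So each position learns whether the first flag lies before it, at it, or neither.

**Removing the cycles.** In a flat automaton, each component with more than one state is a single cycle. Let $\pi$ be the permutation that advances every such cycle by one step and fixes all other states. For a run $q_0,q_1,\dots$, put $r_i=\pi^{-i}(q_i)$.

Then $r_i$ is a function of $r_{i-1}$, the $i$-th letter, and $i$ modulo the order of $\pi$. A periodic APE supplies this residue. Moreover, $r_i$ changes only when the run leaves a component, so it changes a bounded number of times.

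**Finding the changes.** Suppose that each position knows whether the $s$-th change lies before it, at it, or neither, and in the first two cases knows the value it produced. For $s=0$, treat $\langle\mathrm{bos}\rangle$ as a change producing $q_0$.

Flag each later letter that would alter this value. The first flag is change $s+1$, and one counting head identifies it. A second layer, with one counting head per state, broadcasts the new value.

After boundedly many layers, $\langle\mathrm{sep}\rangle$ knows $r_{|w|}$ and hence $q_{|w|}$. For an $\mathcal R$-trivial language, $\pi$ is the identity and no encoding is needed. $\square$

### 5.3. Proof of Sharpness

We let one input position decide whether the denominator overflows. Put $M=2^{p\kappa}+2^R-1$.

**Probing a position.** Let $N>2M+1$. Suppose we want to test whether position $\rho\in[2,N]$ holds a given token. Choose one of the blocks $[2,M+1]$ and $[M+2,2M+1]$ that omits $\rho$, and call its positions *helpers*.

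Position $1$ gets term $1$. Helpers get fixed terms in $\{0,\omega\}$, specified below. Every other position gets term $\omega$ if it holds the given token, and $0$ otherwise. The tree is
$$Z=(U\oplus e_1)\oplus Y,\qquad U=((U_0\oplus U_1)\oplus U_2)\oplus\cdots .$$

The subtree $U_0$ is a complete binary tree on $2^{p\kappa}$ helpers with term $\omega$. Its value is $\tau_\kappa$.

All positions other than $1$, $\rho$ and the helpers fill $U_1,U_2,\dots$ in increasing order. The subtree $U_i$ has $i^{\kappa-1}$ leaves and consists of $\kappa-1$ nested levels of left-to-right sums with $i$ summands each. The last $U_i$ may be incomplete.

By Lemma 3.5(b), a left-to-right sum of numbers in $[0,\tau_k]$ is at most $\tau_{k+1}$ for $k<\kappa$. Hence $U_i\le\tau_{\kappa-1}$ for $i\ge1$. Since $\tau_\kappa\oplus\tau_{\kappa-1}=\tau_\kappa$, we have $U=\tau_\kappa$ on every input.

The subtree $Y$ is a complete binary tree with $2^R$ leaves. If all of them are $0$, then $Z$ is finite. If all are $\omega$, then $Z=\inf$. Switch them from $0$ to $\omega$ one at a time, and stop at the first switch that makes $Z$ infinite. Put position $\rho$ at that leaf, and let the remaining helpers supply the other leaves with their current terms.

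Now $Z=\inf$ exactly when position $\rho$ holds the given token. Give position $1$ value $1$ and all others value $0$. In all four formats, the rounded reciprocal of a finite $Z\ge1$ is positive. So the output is zero exactly when the test succeeds.

**Height.** The first $n$ positions meet only $Y$, $e_1$ and $U_0,\dots,U_r$ with $r=O(n^{1/\kappa})$. The restricted tree has height at most $\kappa r+O(1)$.

**The schedule.** Divide the positions $N>2M+1$ computably into consecutive *rows*. Assign to each row a word $u$, with every word occurring infinitely often, and give that row $|u|+1$ positions. Its $i$-th position tests whether position $i+1$ holds the $i$-th token of $u\langle\mathrm{sep}\rangle$. These trees do not depend on $L$. For $N\le 2M+1$, use any tree and generate "no".

The label $\lambda_N$ records $\min(N,2M+2)$, the helper block, the token being tested, whether a row starts at $N$, and whether a row with $u\in L$ ends at $N$. There are finitely many labels.

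The decoder generates "yes" if the test succeeds and either a row starts or the current token is "yes". Otherwise it generates "no". At the end of a row with $u\in L$, it generates the accept token in place of "yes".

Acceptance implies that all tests of such a row succeeded, so $w=u\in L$. Conversely, if $w\in L$, then the first row for $w$ that starts after the input ends in acceptance. $\square$

### 5.4. An Upper Bound for All Trees

Long decoding is essential in § 5.3.

**Theorem 5.5.** *For all trees and encodings, a decoder with budget $O(\log n)$ recognizes a language in non-uniform $\mathsf{AC}^0$.*

*Proof.* A circuit can check all polynomially many transcripts in parallel. Position-wise maps and maxima over a finite set are in $\mathsf{AC}^0$.

Left-to-right summation is also in $\mathsf{AC}^0$, by the argument of Z. Li et al. (2024). A sequence of finite summands acts monotonically on the ordered floats and fixes NaN. A sequence containing a non-finite summand maps into $\{\pm\inf,\mathrm{NaN}\}$, where the only possible change is to NaN. The accumulator is therefore a counter-free automaton, which can be evaluated in $\mathsf{AC}^0$ (McNaughton & Papert, 1971).

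It remains to evaluate the two tree sums of a head. We use the Strahler rank of the set of positive terms. A node has rank at least $0$ if it contains a positive term, and rank $-1$ otherwise. For $r\ge0$, it has rank at least $r+1$ if some node of its subtree has two children of rank at least $r$. For fixed $r$, these conditions have polynomial-size circuits of depth $O(r+1)$.

In the denominator, a node of rank $r\ge0$ has value at least $2^r\omega$. So if the root has rank at least $R$, the output is zero.

Otherwise we evaluate either sum by induction on the rank. A node of rank $-1$ has value zero. A node of rank $0$ has the value of one leaf. Below a node of rank $r\ge1$, the nodes of rank $r$ form a path. The value is the left-to-right sum of the lower-rank subtrees hanging from this path, deepest first.

To compute it, list all descendants in a fixed order of decreasing depth. Keep the value of each one that has rank below $r$ and a parent of rank $r$, and replace the others by zero. Each of the at most $R$ stages adds constant depth. $\square$

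## 6. Main Result 2: Decoding under Pairwise Summation

In this section every head uses the pairwise tree, so $S(n)=O(\log^\kappa n)$.

### 6.1. Upper Bound for Constantly Many Steps

**Definition 6.1.** An encoding is *recurrent* if, for every $J$, each block of $J$ labels that starts sufficiently late recurs with bounded gaps in every residue class of every modulus.

NoPE is recurrent. So is the sequence of rounded rotations for a vector $\theta$ of algebraic frequencies. To see this, let $H$ be the closure of $\mathbb Z\theta$ in the torus. X. Li et al. (2026, Claim 4.3 and the proof of Lemma 4.1) show two facts:

- The multiples of $\theta$ along any infinite arithmetic progression are dense in $H$.
- For large $n$, the block starting at $n$ is constant on a neighborhood of $n\theta$ in $H$.

For each modulus $m$, compactness gives finitely many translates of that neighborhood by multiples of $-m\theta$ that cover $H$. This bounds the gaps.

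**Theorem 6.2.** *With pairwise summation, a recurrent encoding and a constant budget, the regular languages recognized are exactly the $\mathcal R$-trivial ones.*

*Proof.* Theorem 5.1(2) gives one inclusion, since labels can be ignored. For the other, we follow the plan of X. Li et al.: stabilize along a periodic word, then align labels. We must also align the trees.

Suppose $u$ reaches a state $q$, $x$ leads from $q$ to $q'\ne q$, and $y$ leads back. Let $W=\langle\mathrm{bos}\rangle u(xy)^\infty$ and $m=|xy|$.

For $i\ge K$, let $\sigma_K(i)$ be the size of the smallest left-spine node with at least $K$ leaves in the tree on $i$ terms. It is less than $2K$ and determines the restriction to the first $K$ leaves. Call $(i\bmod m,\lambda_i,\sigma_K(i))$ the *$K$-type* of $i$.

**Finitely many positions of $W$ are exposed.** We show, layer by layer, that for some $K$ the state at every late position is a function of its $K$-type. This holds for the embeddings. Assume it holds at the input of a layer.

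Consider a type $(r,\lambda,c)$ that occurs late. For each $k$, the numbers $i$ whose leftmost node at depth $k$ has size $c$ form an interval of $2^k$ integers below $2K\cdot2^k$. All of them have $\sigma_K(i)=c$.

By recurrence, for large $k$ a fixed positive fraction of this interval has residue $r$ and label $\lambda$. These positions share their keys, and their number eventually exceeds $S(2K\cdot2^k)=O(k^\kappa)$. There are finitely many types. Hence, for some $K'\ge K$, every key of this layer that occurs after position $K'$ is saturated by the first $K'$ tokens.

After position $K'$, the set of keys present is constant. The query thus determines whether one of these saturated keys receives a positive term. If so, the output is zero. If not, only the first $K'$ positions contribute. So the output depends only on the query and $\sigma_{K'}(i)$. Since $\sigma_{K'}$ determines $\sigma_K$, the induction continues with $K'$.

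After the last layer we obtain a $K$ such that all keys occurring after position $K$ are saturated by the first $K$ tokens.

**Two indistinguishable prefixes.** Let $v$ distinguish $q$ from $q'$. Let $J=|v|+t$, where $t$ is the budget, and choose $c$ with $2^c\ge\max(K,J)$.

For $k\ge1$ and $N$ in the window $(2^{k+c},2^{k+c}+2^k)$, the leftmost and rightmost nodes at depth $k$ have sizes $2^c+1$ and $2^c$. They lie on different sides of the root. So for $i\le J$, the restriction to the first $K$ and last $i$ leaves is the same throughout the window.

For large $k$, recurrence gives prefix lengths $n,n'$ of $W$ that reach $q,q'$ and whose next $J$ positions lie in the window and carry the same labels. Append $v\langle\mathrm{sep}\rangle$ to both prefixes and decode.

By induction on $i\le J$ and on layers, the states at $n+i$ and $n'+i$ agree. Indeed, the queries and key sets agree. Either $(*)$ makes both outputs zero, or only the first $K$ and last $i$ positions contribute, with equal summands on equal trees. So both words receive the same answer, a contradiction. $\square$

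The upper-bound proof also applies if the smaller half comes first and the mask is strict, as in X. Li et al. These changes only swap the two sizes at depth $k$ and shift $N$ by one.

### 6.2. Lower Bound for NoPE and Unlimited Steps

**Theorem 6.3.** *Fix bf16, fp32 or fp64, pairwise summation, NoPE and unlimited decoding. For $A\subseteq\mathbb N$, the language $\{w:|w|\in A\}$ is recognized if and only if $A$ is recursively enumerable. One layer and one head suffice, no operation overflows, and every input letter has attention weight zero.*

*Proof.* A Turing machine can simulate the decoder, which proves necessity.

For sufficiency, each generated token carries the state of a finite controller. Some generated tokens are *marks*. The head gives score $0$ to marks and to $\langle\mathrm{bos}\rangle$, and score $-G$ to everything else. At *time* $N$, the decoder evaluates position $N$ and writes position $N+1$.

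Position $j$ *enters* the left half of the tree at time $2j-1$, just as position $2j$ is written. We will read each mark when it enters and copy it to twice its position.

**Layout of the marks.** Put $\ell=|w|+12$, $z=\ell+5$ and $z'=\ell+10$. Write $\ell_g=2^g\ell$, $z_g=2^gz$ and $z'_g=2^gz'$.

Let $D_g$ be the number formed by the first $g+1$ binary digits of $z$, padded with zeros on the right. Thus $D_0=1$ and $D_{g+1}=2D_g+d_g$ for a digit $d_g$. Define $D'_g,d'_g$ from $z'$ in the same way.

*Generation* $g\ge0$ consists of:

- a *leader* at $\ell_g$;
- *cells* at $\ell_g+2^i$ for $0\le i<g$;
- a *meter*, made of four consecutive marks starting at $z_g-2D_g-2$ and an *end mark* at $z_g$;
- a second meter, defined from $z'_g$ and $D'_g$.

Since $D_g<2^{g+1}$, the first meter lies in $[2^g(z-4),z_g]$, and similarly for the second. So the parts appear in the listed order. The generation ends at $z'_g\le2\ell_g-2$.

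The controller writes generation $0$ directly, at fixed offsets from $\langle\mathrm{sep}\rangle$. Afterwards, when a mark $j$ of generation $g$ enters, it acts as follows.

- A leader produces a leader at $2j$ and a new cell at $2j+1$.
- A cell or end mark produces a mark of the same kind at $2j$.
- Of the four consecutive marks in a meter, it selects the first if the meter's digit is $1$, and the second if it is $0$. The selected mark produces four marks starting at $2j$.

In the first meter the selected mark is $j=z_g-D_{g+1}-1$, so $2j=z_{g+1}-2D_{g+1}-2$. The second meter is alike. These rules therefore produce exactly generation $g+1$.

By induction on time, assume that the transcript follows this layout so far. We show that the head supplies the entering marks and the digits.

**The marks do not cause overflow.** Give each mark and $\langle\mathrm{bos}\rangle$ the summand $\tau$, a power of two in $[\omega,1]$. We apply Lemma 3.5(b) three times.

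1. A node that contains cells and no other marks lies to the right of their common leader. In each subtree hanging from its leftmost path, the largest offset from that leader is less than twice the smallest. So each such subtree contains at most one cell, and the node has value at most $2^p\tau$.
2. A subtree $(\lceil M/2\rceil,M]$ hanging from the left spine contains at most one leader and meets at most two generations. It has at most 21 marks that are not cells. Distinguishing these bounds its value by $2^{2p+20}\tau$.
3. Distinguishing leaf $1$ now bounds the root, and hence every node, by $\Gamma\tau$ with $\Gamma=2^{3p+20}$.

Thus $1\le Z\le\Gamma$, and all marks have a common weight $\alpha\in[1/\Gamma,1]$. Put $B=2^{p+3}\Gamma$, which is finite in the three formats.

**Values.** Each mark has a *name* recording its role, its contents, and an alternating bit, so consecutive marks have different names. Its token also records the preceding mark's name and its generation modulo 3.

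There is one group of value coordinates for each residue $c$ modulo 3. In every coordinate of group $c$, leaders of generations $\equiv c-1$ have value $B$, and leaders of generations $\equiv c$ have value $-B$. In group $0$, $\langle\mathrm{bos}\rangle$ also has value $B$, and we put $\ell_{-1}=1$. The group has two kinds of coordinates.

- There is a *reading coordinate* for each name $\nu$ that does not belong to a generation's last mark. Non-leaders of generations $\equiv c$ have value $[\text{preceding name}=\nu]-[\text{own name}=\nu]$.
- There is a *digit coordinate* for each of the two meters. In generations $\equiv c+1$, that meter's third mark, fourth mark and end mark have values $B$, $-B$ and $1$.

All other values are zero.

**Erasing old generations.** We claim that for $g\ge0$ with $g\equiv c$, every node $[1,M]$ with $\ell_g\le M\le2\ell_g-2$ evaluates to exactly zero in each coordinate of group $c$.

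The values $\pm B$ alternate in sign, starting with $B$. Their exact sum over any node, its *charge*, therefore lies in $\{0,\pm B\}$. Let $\tau$ be the power of two in $[\alpha,2\alpha)$. We show two things by induction on nodes:

- A node of charge $\pm B$ evaluates to exactly $\pm\alpha B$.
- A node of charge $0$ has magnitude at most its value under the summands $\tau$ above, and so less than $2\Gamma\alpha$.

For two children of charge zero, use monotonicity. Two children of opposite charge cancel exactly. If just one child is charged, it absorbs the other, because $2\Gamma\alpha=2^{-p-2}\alpha B$.

The node $[1,M]$ splits at a point of $[\ell_{g-1},\ell_g-1]$. Its children have charges $B$ and $-B$, which proves the claim.

**Reading generation $g$.** Use group $c\equiv g$. For $z'_g\le N\le2\ell_g-2$, the claim applies to the root, and all reading coordinates are zero.

For $2\ell_g-1\le N\le4\ell_g-4$, the claim applies to the left half. In the right half, only non-leaders of generation $g$ contribute. Their interval sums telescope to $0$ or $\pm\alpha$, so no rounding occurs. Coordinate $\nu$ outputs $\alpha$ if the latest mark of generation $g$ to have entered has name $\nu$, and $0$ otherwise.

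The reading thus starts at zero, shows each name as its mark enters, and returns to zero when the last mark enters. This happens by time $2z'_g\le4\ell_g-4$. By remembering the previous reading, the controller notices every entry.

**Reading the digits.** At time $N=z_g$, use the first digit coordinate of group $c\equiv g-1$. For $g\ge1$ the claim erases the left half, and for $g=0$ there is nothing to erase. Three summands remain: $\alpha B$ at $N-2D_g$, then $-\alpha B$ at the next position, and $\alpha$ at $N$.

If some right-spine node has size $2D_g$, the sum is $\alpha B\oplus(-\alpha B\oplus\alpha)=0$. Otherwise it is $(\alpha B\oplus-\alpha B)\oplus\alpha=\alpha$. The right-spine sizes are $\lfloor N/2^k\rfloor$, which are the binary prefixes of $N$. So the output is $d_g\alpha$. The digit $d'_g$ is read in the same way at time $z'_g$. This completes the induction on time.

**A counter machine.** Each cell holds one bit per counter, and the value of a counter is its number of set bits. The controller executes one instruction per generation. It increments by setting a bit in the new cell. It decrements by clearing the first set bit it meets, and detects zero if it meets none. Counter machines compute all partial computable functions (Minsky, 1967).

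The cell created from leader $g$ also stores $d_g$, $d'_g$ and an "unread" bit. One extra instruction sets this bit in all cells. Another clears the first one that is set and reports that cell's digits, or reports that none is set. The machine can thus load $g$, $D_g$ and $D'_g$ for arbitrarily large $g$.

**Recovering the length.** The numbers $D_g/2^g$ and $D'_g/2^g$ approximate the binary significands $\mu,\mu'\in[1,2)$ of $z,z'$ to within $2^{-g}$. Since $1<z'/z<2$, we have $\mu\ne\mu'$, and
$$\frac{z'}{z}=\begin{cases}\mu'/\mu&\text{if }\mu'>\mu,\\ 2\mu'/\mu&\text{if }\mu'<\mu,\end{cases}\qquad z=\frac{5}{z'/z-1}.$$
The machine increases $g$ until exact interval arithmetic decides the case and confines the integer $z$ to an interval shorter than $1$. It then runs a semi-decision procedure for $A$ on $|w|=z-17$, and generates the accept token if that procedure accepts. $\square$

## 7. Discussions

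### 7.1. When Is a Decoder a Finite Lookup Table?

Suppose that $h(n)=o(n^{1/\kappa})$ and that every term $e_j$ is positive. By Lemma 5.2, all heads output zero on long contexts. With NoPE and a constant or unlimited budget, the language is then finite or co-finite. This recovers the source paper's upper bound under explicit hypotheses. With APE, membership of long words depends only on their length, so $(abc)^*$ is not recognized under these hypotheses.

Finite scores alone do not suffice. The counting head of § 5.2, with $\langle\mathrm{sep}\rangle$ in place of $\langle\mathrm{bos}\rangle$, recognizes $\{a,b\}^*a\{a,b\}^*$ under every tree.

### 7.2. Limitations and Extensions

The upper bounds are asymptotic. Overflow takes tens of thousands of terms in fp16, and far more than any real context in fp32. The bounds do not cover saturating arithmetic, which the general number sets of X. Li et al. permit. Theorems 5.1 and 6.2 also do not cover score biases that depend on the distance between positions.

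The constructions concern expressivity only. The trees of § 5.3 are designed for the purpose, and the APE there stores the language. The decoder of § 6.2 doubles its context for each counter instruction.

We have not determined the regular languages recognized with pairwise summation, NoPE and unlimited decoding. In the formats of Theorem 6.3, they strictly contain the $\mathcal R$-trivial languages, and they are all flat.

## 8. Conclusion

Softmax overflow limits fixed-size IEEE decoders when attention is summed in height $o(n^{1/\kappa})$. In § 5 we showed that no finite-valued absolute or rotary encoding and no decoding budget removes this limit, and that the exponent is optimal.

In § 6 we showed that the budget still matters under pairwise summation. Without positional encoding, constantly many steps give only the $\mathcal R$-trivial regular languages. Unlimited steps give every recursively enumerable set of lengths in bf16, fp32 and fp64.
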